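\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}

\title{Effects of Vote Delegation with a Dominant Voter: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is a dominant voter the worst case for the ex-ante majority? Gersbach,
Schneider and Shahkar study weighted majority voting between two alternatives,
where voters independently support $A$ with probability $p>1/2$, ties are decided
by a fair coin, and delegation is blind to preferences. Their main theorem says
that if one voter initially holds more than half of the weight, then delegation
cannot lower the probability that $A$ wins. We prove this theorem in full by one
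telescoping sum. The outcome is a linear combination of the votes in which each
coefficient depends only on earlier votes, and the coefficients add up to at least
one. Taking expectations finishes the proof. We also include the short classical
proof of the companion theorem: if the initial weights are equal, then delegation
cannot raise the probability that $A$ wins.
\end{abstract}

\section{Introduction}

Many blockchains let token holders hand their voting weight to other participants.
Gersbach, Schneider and Shahkar~\cite{GSS24} ask which side of a binary decision
gains from this. In their model, the voters independently support alternative $A$
with probability $p>1/2$, the decision is taken by weighted majority with fair
tie-breaking, and each delegator picks a voter at random. They prove two theorems.
Starting from a \emph{Dominant-Weight} (\emph{DW}) distribution, where one voter
outweighs all the others together, delegation weakly helps $A$. Starting from an
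\emph{Equal-Weight} (\emph{EW}) distribution, it weakly hurts $A$.

The difficulty lies in the first theorem. A dominant voter elects $A$ with
probability $p$, so one has to show that no other weights do worse. Our
contribution is a proof of this fact in a few lines. We write the votes as
$x_k=\pm1$ and the outcome as $+1$, $-1$ or $0$, and obtain
\[
  \text{outcome}=a_1x_1+\dots+a_nx_n ,
\]
where $a_k\ge0$ is determined by the votes before $x_k$. Such a sum can reach
$\pm1$ only if its coefficients add up to at least $1$, and one further sentence
covers ties. Each vote has mean $2p-1$, so the outcome has mean at least $2p-1$.
This is the theorem. The proof uses no outside result and allows any number of
voters and delegators, with arbitrary nonnegative weights.

Section~\ref{sec:literature} compares this argument with earlier ones, and
Section~\ref{sec:model} recalls the model. Sections~\ref{sec:dw} and~\ref{sec:ew}
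prove Theorems~1 and~2 of~\cite{GSS24}, under the same numbers.
Section~\ref{sec:conclusion} concludes. The asymptotic and numerical results
of~\cite{GSS24} are not revisited.

\section{Related Literature}\label{sec:literature}

Gersbach et al.~\cite{GSS24} prove the \emph{DW} theorem by introducing four
classes of coalitions, pairing coalitions with their complements, and grouping them
by size. Their key step is that, for $j\le n/2$, there are at least as many winning
coalitions of size $n-j$ as of size $j$ among those that omit a given voter. This
is stated there without proof. It is correct, but it does not follow from
monotonicity alone. One can obtain it from Katona's intersecting shadow theorem, as
in Frankl and F\"uredi's proof of the Erd\H{o}s--Ko--Rado theorem~\cite{FF12}. The
underlying bound, that $A$ wins with probability at least $p$, is classical. The
shortest earlier proofs known to us follow three routes.

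The first route uses intersecting families. Liggett~\cite{Lig77} derives the bound,
with ties counted as wins, from the Erd\H{o}s--Ko--Rado theorem. The biased version
of that theorem gives it directly. This version has a spectral proof~\cite{Fri08}
and proofs by Katona's circle method~\cite{Kat72}, due to Friedgut~\cite{Fri05},
Dinur and Friedgut~\cite{DF06} and, most briefly,
Filmus~\cite[Section~3]{Fil16}. One places the voters at random on a circle,
averages over the positions of an arc, and proves a separate extremal lemma on
pairwise intersecting arcs.

The second route varies $p$. For a monotone rule without ties, the winning
probability $h(p)$ satisfies the inequality $p(1-p)h'\ge h(1-h)$, which goes back
to Moore and Shannon~\cite{MS56}. It follows from the Margulis--Russo formula and
the Poincar\'e inequality, and integrating it from $h(1/2)=1/2$ gives $h(p)\ge p$.
See Mossel, Neeman and Tamuz~\cite[Section~5]{MNT12} and
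Mossel~\cite[Section~2.1]{Mos26} for these ideas in the context of voting.

The third route comes from randomness extraction. Santha and Vazirani~\cite{SV86}
show that an adversary who sets the conditional probability of each bit within
$[1-p,p]$ can give some value of any Boolean function probability at least $p$.
Reingold, Vadhan and Wigderson~\cite{RVW04} have a very short proof, which
reweights the uniform distribution and bounds the resulting conditional
probabilities. Other proofs appear in~\cite{ACMPS14,BEG14}. To reach the voting
bound, one must then compare the adversary's dependent bits with independent votes,
for example by a monotone coupling.

Each of these routes thus has an auxiliary inequality or coupling to establish.
Each also treats rules without ties, so that fair tie-breaking calls for a further
reduction, such as averaging two perturbed rules. In our proof, the triangle
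inequality takes the place of the auxiliary result, and the rule is never
perturbed.

The tool that we use is standard. Identity~\eqref{eq:sum} below is the martingale
representation for fair coin tosses; see Williams~\cite[Section~15.1]{Wil91}. The
idea of following the conditional expectation of an outcome from its fair starting
value to its final value is familiar from collective coin flipping, as in Cleve and
Impagliazzo~\cite{CI93}. That work and the third route are the closest to ours in
spirit. What we add is the observation that the identity, evaluated at biased
votes, yields the sharp bound at once, ties included. We are not aware of an
earlier proof of the bound in this form.

The \emph{EW} theorem is a case of the optimality theorem of Nitzan and
Paroush~\cite{NP82} and Shapley and Grofman~\cite{SG84}. Section~\ref{sec:ew}
gives their likelihood-ratio argument, and we claim no novelty for it.

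\section{The Model}\label{sec:model}

We use the model of~\cite{GSS24}, with signs in place of coalitions. There are
$n\ge2$ voters. Voter $j$ casts the vote $X_j=+1$ (for $A$) with probability $p$
and $X_j=-1$ (for $B$) otherwise, where $1/2<p<1$. The votes are independent, and
$\E[X_j]=2p-1$. Alternative $A$ is called the \emph{ex-ante majority}.

A \emph{weight vector} $\omega=(\omega_1,\dots,\omega_n)$ has nonnegative real
entries, not all zero. The outcome at a profile $x\in\{-1,1\}^n$ is
\[
  f_\omega(x)=\sgn(\omega_1x_1+\dots+\omega_nx_n),\qquad \sgn(0)=0 .
\]
The function $f_\omega$ is nondecreasing in each vote, and it is odd:
$f_\omega(-x)=-f_\omega(x)$. A fair coin decides ties, so $A$ wins at $x$ with
probability $(1+f_\omega(x))/2$. Hence the probability $P(A\mid\omega)$ that $A$
wins satisfies
\begin{equation}\label{eq:mean}
  2P(A\mid\omega)-1=\E[f_\omega(X)] .
\end{equation}

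The voters start with a weight vector $w$. There are also $m\ge1$ delegators with
nonnegative weights $D=(d_1,\dots,d_m)$. Two procedures are compared.
\begin{itemize}
\item \emph{Conventional voting.} The delegators abstain, and $A$ wins with
probability $P^c(A)=P(A\mid w)$.
\item \emph{Post-delegation voting.} Each delegator's weight is added to that of a
uniformly random voter, chosen independently of the votes. If $w^d$ is the
resulting weight vector, then $A$ wins with probability
\begin{equation}\label{eq:delegation}
  P^d(A\mid D)=\sum_{\omega}P(w^d=\omega)\,P(A\mid\omega).
\end{equation}
\end{itemize}
The subscript \emph{DW} indicates that $w$ has a \emph{dominant voter}, one who
holds more than half of the voters' total weight. The subscript \emph{EW} indicates
that $w=\mathbf 1_n=(1,\dots,1)$.

\section{Delegation under the \emph{Dominant-Weight} distribution}\label{sec:dw}

We first illustrate the argument on the running example of~\cite{GSS24}.

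\begin{example}
With weights $(1,2,4)$, the outcome is $x_3$ and has mean $2p-1$. Two delegators of
weight one can turn these weights into $(2,3,4)$, where any two voters win. The
outcome is then
\[
  \tfrac12x_1+\tfrac12x_2+a_3x_3,\qquad
  a_3=\begin{cases}1,&\text{if }x_1\ne x_2,\\ 0,&\text{if }x_1=x_2.\end{cases}
\]
The coefficient $a_3$ does not involve the third vote, so the mean outcome is
$(2p-1)(1+\E[a_3])\ge 2p-1$.
\end{example}

Every weight vector admits such a decomposition.

\begin{theorem}\label{thm:dw}
Let $1/2<p<1$. Then $P(A\mid\omega)\ge p$ for every weight vector $\omega$.
Consequently, $P^d_{DW}(A\mid D)\ge P^c_{DW}(A)$ for every $m\ge1$ and every $D$.
\end{theorem}

\begin{proof}
Number the voters so that $\omega_n>0$. For $0\le k\le n$, let
$M_k(x_1,\dots,x_k)$ be the \emph{uniform} average of $f_\omega(x)$ over the
$2^{n-k}$ choices of the remaining votes. Then $M_n=f_\omega$, and $M_0=0$ because
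$f_\omega$ is odd. Put
\[
  a_k=a_k(x_1,\dots,x_{k-1})
     =\tfrac12\bigl[M_k(x_1,\dots,x_{k-1},1)-M_k(x_1,\dots,x_{k-1},-1)\bigr].
\]
Since $f_\omega$ is nondecreasing, $a_k\ge0$. Since $M_{k-1}$ is the midpoint of
the two values in the bracket, $M_k=M_{k-1}+a_kx_k$. Summing over $k$ gives, at
every profile $x$,
\begin{equation}\label{eq:sum}
  f_\omega(x)=a_1x_1+\dots+a_nx_n .
\end{equation}
If $x$ is not a tie, then $a_1+\dots+a_n\ge|f_\omega(x)|=1$. If $x$ is a tie, then
reversing $x_n$ breaks the tie and changes no $a_k$, so again
$a_1+\dots+a_n\ge1$.

Now evaluate~\eqref{eq:sum} at the actual votes $X$. The vote $X_k$ has mean $2p-1$
and is independent of $a_k(X_1,\dots,X_{k-1})$. By~\eqref{eq:mean},
\begin{equation}\label{eq:exact}
  2P(A\mid\omega)-1=(2p-1)\,\E[a_1+\dots+a_n]\ \ge\ 2p-1 .
\end{equation}
Thus $P(A\mid\omega)\ge p$ for every $\omega$, and the
average~\eqref{eq:delegation} is at least $p$ too. A dominant voter decides alone,
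so $P^c_{DW}(A)=p$.
\end{proof}

The following remark is not needed for the theorem. It shows that the argument also
covers the more general statement proved by the circle method.

\begin{remark}
Let $f\colon\{-1,1\}^n\to\{-1,1\}$ be nondecreasing, with uniform average
$M_0\ge0$. The same construction gives $f=M_0+\sum_k a_kx_k$ with $a_k\ge0$. Hence
$\sum_k a_k\ge|f-M_0|\ge1-M_0$, and
\[
  \E[f(X)]\ge M_0+(2p-1)(1-M_0)\ge 2p-1 .
\]
Now let $\mathcal F$ be a family of nonempty, pairwise intersecting sets of voters.
Put $f(x)=-1$ if the set of $B$-voters contains a member of $\mathcal F$, and
$f(x)=1$ otherwise. This $f$ is nondecreasing, and $M_0\ge0$ because $f(x)$ and
$f(-x)$ cannot both be $-1$. So the set of $B$-voters belongs to $\mathcal F$ with
probability at most $1-p$. This is the biased Erd\H{o}s--Ko--Rado inequality.
\end{remark}

\section{Delegation under the \emph{Equal-Weight} distribution}\label{sec:ew}

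For the companion theorem, it is enough to compare each profile with its reverse.
Equal weights award $A$ the more likely of the two.

\begin{theorem}\label{thm:ew}
Let $1/2<p<1$. Then $P(A\mid\omega)\le P(A\mid\mathbf 1_n)$ for every weight vector
$\omega$. Consequently, $P^c_{EW}(A)\ge P^d_{EW}(A\mid D)$ for every $m\ge1$ and
every $D$.
\end{theorem}

\begin{proof}
Let $\pi(x)=P(X=x)$. Since $f_\omega$ is odd and $|f_\omega|\le1$,
\[
  \E[f_\omega(X)]=\tfrac12\sum_x\bigl(\pi(x)-\pi(-x)\bigr)f_\omega(x)
  \le\tfrac12\sum_x\bigl|\pi(x)-\pi(-x)\bigr| .
\]
We have $\pi(x)/\pi(-x)=(p/(1-p))^{x_1+\dots+x_n}$, so the sign of
$\pi(x)-\pi(-x)$ is $f_{\mathbf 1_n}(x)$. Hence equality holds for
$\omega=\mathbf 1_n$. The two claims follow from~\eqref{eq:mean}
and~\eqref{eq:delegation}.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conclusion}

For independent voters with a common $p>1/2$ and fair tie-breaking, every weight
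vector satisfies
\[
  p\le P(A\mid\omega)\le P(A\mid\mathbf 1_n).
\]
Both delegation theorems are averages of these bounds. They therefore hold for any
way of delegating that is independent of the votes, whether uniform or not.

Gersbach et al.\ ask for a measure of balance of the weights that is monotonically
related to the winning probability. We do not answer this question.
Equation~\eqref{eq:exact} shows that the advantage over a dominant voter is exactly
$(p-\frac12)\,\E[a_1+\dots+a_n-1]$, and it would be interesting to estimate this
quantity directly from the weights.

\section*{Table of Notations}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$n$, $m$ & Numbers of voters and of delegators\\ \hline
$w$, $w^d$ & Voters' weights before and after delegation\\ \hline
$D$ & Delegators' weights\\ \hline
$X$, $x$ & Random and fixed profiles of votes\\ \hline
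$f_\omega$ & Outcome under weights $\omega$: $+1$ for $A$, $-1$ for $B$, $0$ for a tie\\ \hline
$M_k$ & Uniform average of the outcome, given the first $k$ votes\\ \hline
$a_k$ & Coefficient of the $k$th vote in~\eqref{eq:sum}\\ \hline
$P(A\mid\omega)$ & Winning probability of $A$ under weights $\omega$\\ \hline
$P^c(A)$, $P^d(A\mid D)$ & Winning probability of $A$ without and with delegation\\ \hline
\end{tabular}
\end{center}

\end{document}
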